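# A Rosenbrock Structure Theorem for Exactly Controllable 1D Linear Hyperbolic Balance Laws and Application to Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to boundary cases, the families of decoupled transport equations into which an exactly controllable linear hyperbolic system can be mapped by a static feedback and a bounded invertible change of variables. The speeds are constant. The couplings, the network topology and the placement of the finitely many inputs are arbitrary. We attach real controllability indices to the system and show that they sum to its total transport time. The lengths of any attainable target majorize these indices. Conversely, a target is attainable if the majorization is strict and its longest component is unique. In particular, every such system is feedback equivalent to a single transport equation with a single input. An example shows that strictness cannot be dropped, so a Brunovský form need not exist. The proof combines an approximate splitting of the underlying difference equation with a rank reduction that is uniform in frequency.

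## I. Introduction

First-order hyperbolic systems model canals, pipelines, transmission lines and road traffic [1]. Backstepping stabilizes them by mapping the closed loop onto a target system with known behavior [2]. The simplest targets are decoupled transport equations, which vanish in finite time. The target is usually chosen first, and a transformation is then sought. This leaves open a basic question: *which transport targets can a given system reach?*

Answers are known for particular actuation patterns. When one boundary is fully actuated, Volterra and Fredholm transformations lead to cascades of transport equations [3]–[5]. Without in-domain couplings, such systems also have a decoupled canonical form; see the survey [6]. Single-input canonical forms go back to Russell [7], [8], and a controllable scalar integro-differential equation can be mapped onto pure transport [9]. Controller forms and strict-feedback forms for classes of multi-input systems were recently proposed in [10], [11]. The F-equivalence approach treats general operators through a Riesz basis of eigenvectors [12].

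Braun, Auriol and Brivadis [13] consider arbitrary boundary and in-domain actuation, including networks with cycles. They reduce the system to one input and stabilize it by a dynamic feedback obtained from a corona problem. They assume that the system without in-domain couplings is already exponentially stable. Their rank reduction therefore has to avoid only finitely many points of a half-plane, and the high-frequency dynamics are left unchanged.

In finite dimension, the question is settled by Rosenbrock's control structure theorem [14], [15]. A controllable system can be turned into nilpotent chains of prescribed lengths exactly when these lengths majorize its controllability indices. The two extreme cases are Brunovský's form [16] and Heymann's reduction to one chain [17].

We prove a counterpart of this theorem for exactly controllable hyperbolic balance laws with constant speeds. The indices are now real numbers, and majorization defines a polytope of targets. Every attainable target lies in this polytope, and every point of its relative interior is attainable. So is the vertex consisting of one transport equation. On the rest of the boundary, the indices do not always decide. Exact controllability is stronger than the stabilizability condition of [13]. On the other hand, we need no open-loop stability, full actuation, commensurability or Riesz basis.

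The classical proof starts from the Brunovský form, that is, from the splitting of a vector bundle [18]. With incommensurate delays, splitting becomes an almost periodic factorization problem, which may have no solution [19]. We replace it by an approximate splitting. We then remove the error with nowhere vanishing sections, as in Serre's lemma [20]. This step extends the rank reduction of [13] to all frequencies, and its uniformity comes from Donaldson's scheme of successive localized perturbations [21].

Section II states the problem and Section III the main result. Section IV gives a frequency-domain reformulation, and Section V constructs the control law. Section VI treats networks and a sharpness example. Technical proofs are in the appendices.

**Notation.** $L^2_c$ denotes compactly supported $L^2$ functions and $\hat f$ the two-sided Laplace transform. Spaces are complexified when needed, and $\langle\cdot,\cdot\rangle$ is bilinear. $H^p_+$ and $H^p_-$ consist of the functions in the Hardy space $H^p$ of $\{\Re s>a\}$, respectively $\{\Re s<-a\}$, for some $a>0$. Strips are vertical and of finite width. A function is *real* if $g(\bar s)=\overline{g(s)}$. A family of matrices is *uniformly onto* if it has uniformly bounded right inverses. For a vector $\ell$, we write $e^{\ell s}=\operatorname{diag}(e^{\ell_is})$, and $\ell+c$ adds $c$ to each entry. The symbols $\lesssim$ and $\asymp$ denote bounds up to constants.

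An entire quotient of entire functions of exponential type has exponential type [23]. We also use the following consequence of the Phragmén–Lindelöf and Liouville theorems.

**(L)** An entire function of exponential type vanishes identically if it is polynomially bounded for $|\Re s|\ge a$ and tends to $0$ as $s\to-\infty$.

## II. Problem Formulation

### A. System Considered

For $t>0$ and $x\in(0,1)$, consider

$$\partial_tw+\Lambda\partial_xw=\Sigma(x)w+h(x)U(t),\qquad r=Ky+BU. \tag{1}$$

The state $w=\operatorname{col}(w^+,w^-)$ belongs to $X=L^2((0,1),\mathbb R^N)$, and $U(t)\in\mathbb R^{d_0}$. The matrix $\Lambda=\operatorname{diag}(\lambda_i)=\operatorname{diag}(\Lambda^+,-\Lambda^-)$ is constant, with $\Lambda^\pm>0$. We take $\Sigma\in L^\infty$ and $h\in L^2$. The incoming and outgoing traces are

$$r=\operatorname{col}(w^+(0),w^-(1)),\qquad y=\operatorname{col}(w^+(1),w^-(0)).$$

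The real matrices $K$ and $B$ are arbitrary. System (1) is well posed in $X$ for $L^2_{loc}$ inputs, with traces in $L^2_{loc}$ [1], [6]. Set

$$d=\operatorname{rank}B,\qquad \tau_i=1/|\lambda_i|,\qquad T=\tau_1+\dots+\tau_N.$$

### B. Control Objective

A *target* is a finite list $\ell_1\ge\ell_2\ge\dots\ge0$, padded with zeros when needed. It stands for the system

$$\partial_tz_k=\partial_xz_k\ \text{ on }(0,\ell_k),\qquad z_k(t,\ell_k)=0, \tag{2}$$

with state space $Z_\ell=\prod_kL^2(0,\ell_k)$ and generator $A_\ell$. Its solutions vanish for $t\ge\ell_1$.

For a bounded linear map $\mathcal P:H^1((0,1),\mathbb R^N)\to\mathbb R^{d_0}$, the feedback $U=\mathcal Pw$ gives the operator

$$A_{\mathcal P}w=-\Lambda w'+\Sigma w+h\mathcal Pw,\qquad D(A_{\mathcal P})=\{w\in H^1:r=Ky+B\mathcal Pw\}.$$

**Definition II.1.** The target $\ell$ is *attainable* if there exist such a map $\mathcal P$ and a bounded isomorphism $\mathcal T:X\to Z_\ell$ such that:

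- $A_{\mathcal P}=\mathcal T^{-1}A_\ell\mathcal T$, domains included;
- closed-loop solutions with $w(0)\in D(A_{\mathcal P})$ satisfy $\|U\|_{L^2(0,\infty)}\lesssim\|w(0)\|_X$.

Volterra and Fredholm transformations are allowed, but $\mathcal T$ need not be of either type.

### C. Assumptions

**Assumption II.1.** $\Sigma_{ij}=0$ whenever $\lambda_i=\lambda_j$.

This is a normalization. Let $\Sigma_0$ collect the entries in question and solve $\Lambda\Gamma'=\Sigma_0\Gamma$, $\Gamma(0)=\mathrm{Id}$. The substitution $w=\Gamma\tilde w$ removes these entries and preserves the form (1), with new $K$, $B$ and $h$.

**Assumption II.2.** System (1) is exactly controllable: in some time $T_c$, an $L^2$ input can steer any state of $X$ to any other.

## III. Controllability Indices and Main Result

### A. Controllability Indices

When $\Sigma=0$ and $h=0$, system (1) reduces to the difference equation

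$$r(t)-Ky(t)\in\operatorname{ran}B,\qquad y_i(t)=r_i(t-\tau_i). \tag{3}$$

A *loop* is a solution $r$ of (3) that is a finite sum of Dirac masses. It describes impulses that take the system from rest to rest. Its *duration* is the length of the smallest interval containing the supports of $r$ and $y$. Loops are *independent* if their Laplace transforms are linearly independent at some point.

**Definition III.1.** The *controllability indices* $\kappa_1\ge\dots\ge\kappa_d$ are

$$\kappa_i=\inf\{t:\text{ there are }d+1-i\text{ independent loops of duration}\le t\}. \tag{4}$$

They depend only on $(\Lambda,K,B)$, and $\kappa_d\ge\min_i\tau_i>0$.

### B. Main Result

**Theorem III.1.** *Under Assumptions II.1 and II.2, one has $d\ge1$ and $\kappa_1+\dots+\kappa_d=T$. Moreover:*

*(a) Every attainable target has at most $d$ nonzero entries and satisfies*

$$\sum_{i=1}^d\ell_i=T,\qquad \sum_{i=1}^k\ell_i\ge\sum_{i=1}^k\kappa_i\quad(1\le k<d). \tag{5}$$

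*(b) Let the target $(\ell_1,\dots,\ell_d)$ satisfy (5). If $d\ge2$, assume that the inequalities in (5) are strict and that $\ell_1>\ell_2$. Then $\ell$ is attainable.*

The target $(T,0,\dots,0)$ always satisfies the hypotheses of (b). Hence so does the relative interior of the polytope of targets defined by (5). This polytope is therefore the closure of the attainable set, and it does not involve $\Sigma$ or $h$. For the target $(T,0,\dots,0)$, one input can be kept free.

**Corollary III.1.** *System (1) is exactly controllable if and only if there exist an isomorphism $\mathcal T:X\to L^2(0,T)$, a map $\mathcal P$ bounded on $H^1$ and a vector $b$ with the following property. The feedback $U=\mathcal Pw+bv$ and the variable $z=\mathcal Tw$ turn (1) into*

$$\partial_tz=\partial_xz\ \text{ on }(0,T),\qquad z(t,T)=v(t), \tag{6}$$

*and $U\in L^2_{loc}$ depends continuously on $(w(0),v)\in X\times L^2_{loc}$.*

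The proof of (b) has three steps.

1. We reduce attainability to finding a suitable space of controls in which every state has exactly one null control.
2. An approximate splitting of (3) gives a smaller space, in which a null control is unique and bounded by the state whenever it exists.
3. A uniform rank reduction leaves one input, and the corona theorem yields a space of exactly the right size.

## IV. Frequency-Domain Reformulation

Both assumptions are in force from now on. Lemmas IV.1–IV.4 are proved in Appendix A.

### A. Preliminary Feedback

**Lemma IV.1.** *One has $d\ge1$, and $K_F=K+BF$ is invertible for some real matrix $F$.*

We call *plant* the system (1) with

$$U=Fy+\mathcal Cw+Ju, \tag{7}$$

where $\mathcal C:X\to\mathbb R^{d_0}$ is bounded, $u\in\mathbb R^m$ is the new input, and $\operatorname{ran}BJ=\operatorname{ran}B$.

The boundary condition can now be solved for $y$ as well as for $r$. The method of characteristics therefore applies in both time directions. The plant reads $\dot w=\mathcal Aw+\mathcal Bu$, where $\mathcal A$ generates a group and $\mathcal B$ is admissible [24]. Here $\mathcal Aw+\mathcal Bu\in X$ exactly when $w\in H^1$ and the boundary condition holds.

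We only consider exactly controllable plants. One example is $\mathcal C=0$, $J=\mathrm{Id}$. Inputs acting only inside the domain can be eliminated.

**Lemma IV.2.** *There is an exactly controllable plant with $m=d$.*

### B. Characteristic Matrix

For $\xi=(w(0),U,u)\in\mathbb C^{N+d_0+m}$, let $w$ solve

$$sw+\Lambda w'=\Sigma w+hU, \tag{8}$$

and set

$$M(s)\xi=\operatorname{col}(r-Ky-BU,\ U-Fy-\mathcal Cw-Ju).$$

Write $M=[M_1,-M_2]$ with $M_1$ square, and put

$$E=\operatorname{col}(M_1^{-1}M_2,\mathrm{Id}_m),\qquad \Delta=e^{-T^-s}\det M_1,\qquad T^-=\sum_{\lambda_i<0}\tau_i.$$

An entire function $\psi:\mathbb C\to\mathbb C^m$ is a *section* of $M$ if $E\psi$ is entire. The same definition applies to the principal part

$$M^0(s)=[\mathrm{Id}-K_Fe^{-\tau s},\,-BJ],\qquad \Delta^0=\det(\mathrm{Id}-K_Fe^{-\tau s}),$$

and to limits of its vertical translates.

**Lemma IV.3.** *The matrix $M$ is entire, of exponential type and bounded on strips. Moreover:*

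*(i) For $a$ large, $E$ is bounded for $|\Re s|\ge a$, and*

$$|\Delta|\asymp1\quad(\Re s\ge a),\qquad |\Delta|\asymp e^{-T\Re s}\quad(\Re s\le-a). \tag{9}$$

*The same estimates hold for $\Delta^0$.*

*(ii) $M$ is uniformly onto on every strip.*

*(iii) Let $|\omega_n|\to\infty$ with $e^{-i\tau\omega_n}$ convergent, and set $M^\infty=\lim M^0(\cdot+i\omega_n)$. Then $M^\infty(s)$ is onto for all $s$. If the $\psi_n$ are sections of $M$, every locally uniform limit of $\psi_n(\cdot+i\omega_n)$ is a section of $M^\infty$.*

By Dirichlet's approximation theorem, one can choose $\omega_n\to\infty$ with $M^\infty=M^0$.

For $u\in L^2_c(\mathbb R)^m$, define

$$\Phi u=-\int_{\mathbb R}e^{-t\mathcal A}\mathcal Bu(t)\,dt.$$

If $u$ is supported in $\mathbb R_+$, then $\Phi u$ is the initial state that $u$ steers to zero. By exact controllability, $\Phi$ maps $L^2(I)^m$ onto $X$ for every interval $I$ of length $T_c$.

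**Lemma IV.4.** *One has $\Phi u=0$ if and only if $\hat u$ is a section of $M$. In that case, $E\hat u$ is bounded on strips.*

### C. The Sum of the Indices

**Lemma IV.5.** *Let $Z$ be an $m\times m$ matrix of exponential type whose columns are sections of $M^0$. Then $\det Z/\Delta^0$ is entire, and the analogous statement holds for every $M^\infty$. If, in addition,*

$$0\not\equiv|\det Z(s)|\lesssim(1+|s|)^p\max(1,e^{-\beta\Re s})$$

*for some $p,\beta\ge0$, then $\beta\ge T$.*

*Proof.* Lift the columns of $Z$ to entire vectors in $\ker M^0$. Up to sign, the maximal minors of the lifted matrix are $\det Z/\Delta^0$ times the complementary minors of $M^0$. The latter have no common zero, so the quotient is entire. If $\beta<T$, it vanishes by (9) and (L). ∎

**Proposition IV.1.** *One has $\sum_i\kappa_i=T$. For any $t_i>\kappa_i$, there is an $m\times m$ matrix $G$ of real exponential polynomials, with $\det G\not\equiv0$, whose columns are sections of $M^0$. Column $i$ is the transform of a measure on $[0,t_i]$ if $i\le d$, and is constant if $i>d$.*

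*Proof.* Fix $t>\max\tau_i$. Consider the dense subgroup of $\mathbb R/t\mathbb Z$ generated by the $\tau_i$ and an irrational multiple of $t$. Choose finite subsets $S_n$ whose translates by each generator differ from $S_n$ in $o(|S_n|)$ points. Any weak limit of their normalized counting measures is translation invariant. Hence the $S_n$ equidistribute in $[0,t)$.

Let $\mathcal L_n$ be the space of loops with each $r_i$ supported in $S_n\cap[0,t-\tau_i)$. There are $|S_n|(N-T/t+o(1))$ unknown coefficients, and (3) imposes at most $|S_n|(N-d+o(1))$ equations. Thus

$$\dim\mathcal L_n\ge|S_n|(d-T/t-o(1)).$$

Filter $\mathcal L_n$ by the starting time $t'\in S_n$. Loops starting at $t'$ have duration at most $t-t'$. They are independent if their coefficients at $t'$ are, and (3) has at most $d$ independent loops. Each step of the filtration therefore has dimension at most $\#\{i:\kappa_i\le t-t'\}$. Summing over $t'$ and letting $n\to\infty$ gives

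$$d\,t-T\le\sum_i\max(t-\kappa_i,0).$$

For large $t$, this shows that the $\kappa_i$ are finite and that $\sum\kappa_i\le T$.

Now choose independent loops supported in $[0,t_i]$, successively for $i=d,\dots,1$. Write $r-K_Fy=BJu$ for each of them. The transforms $\hat u$, followed by a basis of $\ker BJ$, form $G$. Lemma IV.5 gives $\sum t_i\ge T$, and we let $t_i\downarrow\kappa_i$. ∎

## V. Design of the Control Law

In Sections V-A to V-C, we use a plant with $m=d$, so that $BJ$ is injective.

### A. Spaces of Null Controls

For $C\in H^\infty_-$ and $f\in L^2_c(\mathbb R_+)$, let $C(\partial)f$ be the unique $g\in L^2_c(\mathbb R_+)$ with $\hat g-C\hat f\in H^2_-$. This is an anticausal convolution restricted to $t>0$. It is multiplicative in $C$, commutes with left shifts, and is bounded on each $L^2(0,t)$.

A *frame* is a real $d\times d$ matrix $P$ with $P^{\pm1}\in H^\infty_-$. Its rows are denoted by $P_j$. Set

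$$\mathcal V(P,\ell)=\{u\in L^2_c(\mathbb R_+)^d:e^{\ell s}P\hat u\in H^2_-\}=P^{-1}(\partial)Z_\ell.$$

**Lemma V.1.** *If $\Phi:\mathcal V(P,\ell)\to X$ is bijective for some frame $P$, then $\ell$ is attainable.*

*Proof.* The map $\Psi=\Phi P^{-1}(\partial):Z_\ell\to X$ is an isomorphism. Put $\mathcal T=\Psi^{-1}$ and $\tilde A=\Psi A_\ell\Psi^{-1}$. With the control $u=P^{-1}(\partial)f$, the solution starting from $\Psi f$ is

$$w(t)=\Phi\big(u(t+\cdot)|_{\mathbb R_+}\big)=\Psi e^{tA_\ell}f.$$

If $f\in D(A_\ell)$, then $u\in H^1(\mathbb R_+)$, and integration by parts gives

$$\mathcal A\Phi u+\mathcal Bu(0)=\Phi u'. \tag{10}$$

Let $\mathcal D$ be the closed subspace of those $w\in H^1$ that satisfy the boundary condition for some $u$. This $u$ is unique and equals $\mathcal Uw$, with $\mathcal U$ bounded on $H^1$. By (10), $\tilde A$ is a restriction of the operator $A_{\max}=\mathcal A+\mathcal B\mathcal U$ on $\mathcal D$.

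Hence $(a-\tilde A)^{-1}(a-A_{\max})$ is a bounded projection of $\mathcal D$ onto $D(\tilde A)$, and its kernel has dimension $d$. Choose a bounded map $\mathcal N:H^1\to\mathbb R^d$ with $\mathcal D\cap\ker\mathcal N=D(\tilde A)$.

Under the feedback $u=(\mathcal U+\mathcal N)w$, the boundary condition holds exactly when $w\in D(\tilde A)$. The closed-loop operator is thus $\tilde A$. Formula (7) defines $\mathcal P$, and $\|u\|_{L^2}\lesssim\|f\|$ gives the bound on $U$. ∎

### B. Reduction to a Single Control Input

Let $d\ge2$, let $\ell$ be as in Theorem III.1(b), and set

$$\ell'=(\ell_2,\ell_2,\ell_3,\dots,\ell_d).$$

**Proposition V.1.** *There exist a frame $P$ and $\varepsilon\in(0,1)$ such that $\Phi$ is bounded below on $\mathcal V(P,\ell'+4\varepsilon)$.*

The proof is in Appendix B. A *form* is an entire row vector $\sigma(s)$ that acts on $\xi$ and is bounded on strips. We write $\sigma^\flat=\sigma E$. The following result is proved in Appendix C.

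**Proposition V.2.** *For this frame and every sufficiently large $a$, there exist real forms $\sigma_2,\dots,\sigma_d$ such that $\operatorname{col}(M,\sigma_2,\dots,\sigma_d)$ is uniformly onto on $S=\{|\Re s|\le3a\}$, and*

$$|\sigma_j^\flat-e_j^*|\le\frac1{2d}\quad(\Re s\ge a),\qquad |\sigma_j^\flat P^{-1}e^{-\ell's}-e_j^*|\le\frac1{2d}\quad(\Re s\le-a). \tag{11}$$

### C. The Last Input: A Corona Argument

**Proposition V.3.** *For every $\ell$ as in Theorem III.1(b), there is a frame $\tilde P$ such that $\Phi:\mathcal V(\tilde P,\ell)\to X$ is bijective.*

*Proof.* Let $\sigma=\operatorname{col}(\sigma_2,\dots,\sigma_d)$. If $d=1$, take $P=1$ and let $\sigma$ be empty.

**Step 1: the frame.** By (11), for $\Re s\le-a$ we have $\sigma^\flat=[g,V]e^{\ell's}P$, where the column $g$ and the matrices $V^{\pm1}$ are bounded. Set

$$\tilde P_j=P_j+(V^{-1}g)_j\,e^{(\ell_2-\ell_j)s}P_1\qquad(j\ge2).$$

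These rows are bounded, and

$$\sigma^\flat=V\operatorname{col}(e^{\ell_js}\tilde P_j)_{j\ge2}. \tag{12}$$

Let $\chi$ be $e^{-T^-s}$ times the vector of signed maximal minors of $\operatorname{col}(M,\sigma)$, and let $\chi_u$ be its $u$-component. For any row $p$,

$$p\chi_u=\pm\Delta\det\operatorname{col}(p,\sigma^\flat).$$

Hence $|\chi_u|\asymp1$ for $\Re s\ge a$. Since $\sum\ell_i=T$, we also have

$$\nu:=e^{\ell_1s}P_1\chi_u=\pm\Delta e^{Ts}\det V\det P,$$

which is invertible in $H^\infty_-$ by (9). Set $\tilde P_1=P_1/\nu$. Then $\tilde P$ is a frame, and

$$\tilde P\chi_u=e^{-\ell_1s}e_1. \tag{13}$$

On $S$ we have $|\chi|\asymp1$. Thus $\chi(s)$ spans $\ker\operatorname{col}(M,\sigma)(s)$ for every $s\in\mathbb C$.

**Step 2: injectivity.** Let $u\in\mathcal V(\tilde P,\ell)$ with $\Phi u=0$. By Lemma IV.4, $\sigma E\hat u$ is entire and bounded on strips. It belongs to $H^2_+$, and to $H^2_-$ by (12). It therefore vanishes by Liouville's theorem.

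Hence $E\hat u=\alpha\chi$, with $\alpha$ entire, bounded on strips and in $H^2_+$. By (13), $\alpha=e^{\ell_1s}\tilde P_1\hat u\in H^2_-$. Thus $\alpha=0$ and $u=0$.

**Step 3: lifting.** We claim that for each $v\in L^2_c(\mathbb R_+)^{d-1}$, there is $u^1\in L^2_c(\mathbb R_+)^d$ with $\Phi u^1=0$ and $\sigma^\flat\hat u^1=\hat v$.

We first solve $MR=0$, $\sigma R=\mathrm{Id}$ holomorphically on three regions. By (11), there is a bounded solution $R_+$ for $\Re s>a$. By (12), there is a solution $R_-=O(e^{-\ell_1\Re s})$ for $\Re s<-a$.

Carleson's theorem [22] states that a bounded holomorphic vector on a disc, with norm bounded below, has a bounded holomorphic left inverse. By conformal equivalence, it applies to $\chi$ on the interior of $S$. Appending this left inverse to $\operatorname{col}(M,\sigma)$ gives a boundedly invertible matrix. This provides a bounded solution $R_0$ there.

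On the two overlaps, $(R_0-R_\pm)\hat v=\alpha_\pm\chi$, with $\alpha_\pm$ in $H^2$ of the overlap. Split the inverse transform of $\alpha_\pm$ at $t=0$. This gives $\alpha_\pm=\alpha_\pm^r+\alpha_\pm^l$, where the two terms extend as $H^2$ functions to the right and to the left, respectively. The three expressions

$$R_+\hat v+(\alpha_+^r-\alpha_-^r)\chi,\qquad R_0\hat v-(\alpha_+^l+\alpha_-^r)\chi,\qquad R_-\hat v+(\alpha_-^l-\alpha_+^l)\chi$$

agree on the overlaps. They define an entire vector $\xi$ with $M\xi=0$ and $\sigma\xi=\hat v$.

The $u$-component of $\xi$ is in $H^2(\Re s>-3a)$ and in $e^{-ts}H^2(\Re s<-a)$ for some $t$. By the Paley–Wiener theorem, it is the transform of some $u^1\in L^2(0,t)^d$. Lemma IV.4 gives $\Phi u^1=0$.

**Step 4: surjectivity.** Write a given state as $\Phi u$ with $u\in L^2_c(\mathbb R_+)^d$. Step 3 with $v=\sigma^\flat(\partial)u$ gives $\sigma^\flat(\hat u-\hat u^1)\in H^2_-$.

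Next let $f=(e^{\ell_1s}\tilde P_1)(\partial)(u-u^1)$. Then $\chi_u\hat f$ is a section, and it is the transform of some $u^2\in L^2_c(\mathbb R_+)^d$. By (12) and (13), $u-u^1-u^2\in\mathcal V(\tilde P,\ell)$. Its image under $\Phi$ is $\Phi u$. ∎

### D. Proof of the Main Result

*Proof of Theorem III.1.* The first assertions are Lemma IV.1 and Proposition IV.1. Part (b) follows from Proposition V.3 and Lemma V.1. Part (a) is proved in Appendix D. ∎

*Proof of Corollary III.1.* System (6) is exactly controllable, which gives one implication. For the other, normalize $\Sigma$ and take $\ell=(T,0,\dots,0)$. By (13), the first column of $\tilde P^{-1}$ is $c=e^{Ts}\chi_u$.

If $f\in L^2_c(\mathbb R_+)$ vanishes on $(0,T+t)$ with $t\ge0$, then $c(\partial)f$ vanishes on $(0,t)$, and its transform $c\hat f$ is a section. Consequently,

$$\Phi c(\partial)f=\Psi(f|_{(0,T)})\qquad\text{for all }f\in L^2_c(\mathbb R_+).$$

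Write a solution of (6) as $z(t,x)=f(t+x)$. Then $\Psi z(t)$ solves the plant with control $c(\partial)f$. On $(0,t)$, this control depends continuously on $f|_{(0,T+t)}$.

By (10), $\Psi H^1(0,T)\subset\mathcal D$ and $A_{\max}\Psi z=\Psi z'$. The space $D(\tilde A)$ has codimension one in $\Psi H^1(0,T)$. In Lemma V.1, we may therefore choose $\mathcal N$ with $\mathcal N\Psi z=-z(T)e_1$. Under $u=(\mathcal U+\mathcal N)w+ve_1$, the boundary condition then holds exactly when $w=\Psi z$ with $z\in H^1$ and $z(T)=v$. Take $b=Je_1$. ∎

**Remark V.1.** Along closed-loop solutions, $u(t)=(\tilde P^{-1}(\partial)z(t,\cdot))(0)$. The gains are thus distributions in the target coordinates. We do not claim that they are measures, or that the closed loop is robust to input delays.

## VI. Application to Networks

Stacking the subsystems of a port-network in the sense of [13] gives a system of the form (1), because $K$ is arbitrary. After normalization, Theorem III.1 applies to every exactly controllable network with constant speeds, with or without cycles. By Corollary III.1, feedback unfolds such a network into one line of length $T$.

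If all the $\tau_i$ are multiples of some $\eta$, loops split along the cosets of $\eta\mathbb Z$. The numbers $\kappa_i/\eta$ are then the usual controllability indices of the sampled equation (3). With incommensurate times, the target $\ell=\kappa$ can be out of reach even when $\Sigma=0$ and $h=0$. The next example is modeled on the non-factorable trinomial symbols of Karlovich and Spitkovsky [19].

**Proposition VI.1.** *Let $\alpha\in(0,1)$ be irrational. Consider rightward transport at unit speed on $(0,2)$ with inflow $U_1$. Inject a second input $U_2$ at the points $1-\alpha$, $1$, $2-\alpha$, with weights $1,-1,1$. This chain of four channels is exactly controllable and has indices $(1,1)$. Its attainable targets are exactly $(\ell_1,2-\ell_1)$ with $1<\ell_1\le2$.*

*Proof.* The input $U_1$ alone gives exact controllability, and $T=d=2$. Set $g(x)=U_2(1-x)$. For almost every $x\in(0,1)$, the method of characteristics gives

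$$w(1,1+x)=w(0,x)+g(x+\alpha\bmod1)-g(x). \tag{14}$$

Translate a loop of duration less than one into $(0,1)$, in generic position. By (14), the coefficients of $U_2$ define a finitely supported function that is invariant under an irrational rotation. Hence $U_2=0$, and then $U_1=0$. Thus $\kappa_2\ge1$, and $\kappa=(1,1)$.

Integrating (14) shows that a state with $\int_0^1w(0,x)\,dx\ne0$ cannot be steered to zero in time one. So $(1,1)$ is not attainable. Theorem III.1 decides all other targets. ∎

Two separately actuated lines of length one also have indices $(1,1)$, and they attain $(1,1)$. No criterion based on the indices alone can therefore decide all the boundary cases of (5).

## Conclusion

For exactly controllable hyperbolic balance laws with constant speeds, the attainable transport targets form a majorization polytope, up to its boundary. The single-line vertex is always attainable, while the Brunovský vertex may not be. The remaining boundary cases, including $\ell_1=\ell_2$, are left open. Other natural questions are whether measure-valued gains suffice and how to compute the gains efficiently.

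## Appendix A. Proofs for Section IV

*Proof of Lemma IV.1.* If $B=0$, the input-to-state map is compact and cannot be onto.

The matrix $F$ exists as soon as $\operatorname{rank}[K,B]=N$. Suppose instead that $p^*[K,B]=0$ for a real unit vector $p$. Then $p^*r=0$ along all solutions.

Consider the state whose $i$th component equals $p_i/\sqrt\delta$ within travel time $\delta$ of its inflow end, and zero elsewhere. Its norm is $O(1)$. By the open mapping theorem, it is reached from zero at time $T_c$ with control and trajectory of norm $O(1)$. Integration along characteristics gives $r=p/\sqrt\delta$ on $(T_c-\delta,T_c)$, up to an $L^2$ error $O(\sqrt\delta)$. This contradicts $p^*r=0$ for small $\delta$. ∎

*Proof of Lemma IV.3.* Exponential type follows from (8). The function $v=e^{s\Lambda^{-1}x}w$ satisfies

$$\Lambda v'=e^{s\Lambda^{-1}x}\Sigma e^{-s\Lambda^{-1}x}v+e^{s\Lambda^{-1}x}hU. \tag{15}$$

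By Gronwall's lemma, the quantities $|w(0)|+|U|$, $\|w\|_X+|U|$ and $\|w\|_\infty+|U|$ are uniformly equivalent on strips. Hence $M$ is bounded there.

(i) First let $U=0$, $w^+(0)=0$ and $\Re s>\|\Sigma\|_\infty$. Then $w^*\Lambda w$ is nonincreasing in $x$, so it stays negative if $w\ne0$. Hence $w^-(x)=Y(x)w^-(0)$ with $Y$ invertible, and $w^+=Z(x)w^-$ with $Z$ uniformly bounded. Since

$$Y'=(\Lambda^-)^{-1}(s-\Sigma^{--}-\Sigma^{-+}Z)Y,$$

the determinant of $(w(0),U)\mapsto(r,U)$ has modulus $|\det Y(1)|\asymp e^{T^-\Re s}$.

For general solutions of (8), the energy identity and variation of constants give $\|w\|_X+|y|=o(|r|+|U|)$, uniformly as $\Re s\to+\infty$.

Symmetrically, as $\Re s\to-\infty$, the determinant of $(w(0),U)\mapsto(y,U)$ has modulus $\asymp e^{-(T-T^-)\Re s}$, and $\|w\|_X+|r|=o(|y|+|U|)$. In these two coordinate systems, $M_1$ tends respectively to

$$\begin{pmatrix}\mathrm{Id}&-B\\0&\mathrm{Id}\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}-K&-B\\-F&\mathrm{Id}\end{pmatrix}.$$

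Both matrices are invertible, which proves the assertions on $E$ and $\Delta$. The estimates for $\Delta^0$ follow from the invertibility of $K_F$.

(ii) Let $s$ lie in a strip, let $s'=a+i\Im s$, and let $g$ be given. By (i), there is $\xi$ with $M(s')\xi=g$ and $|\xi|\lesssim|g|$. The associated $w$ solves (8) at $s$ with the extra source $(s-s')w$. Steer the initial state $(s-s')w$ to zero in time $T_c$, and subtract the Laplace transform of this trajectory. This removes the source and gives a preimage of $g$ under $M(s)$ of size $O(|g|)$.

(iii) Let $|\Im s|\to\infty$ in a strip. By Assumption II.1 and the Riemann–Lebesgue lemma, the coefficients of (15) tend weakly to zero. Since $v$ is bounded in $H^1$, compactness gives $v-w(0)\to0$ uniformly. Hence $w$ tends weakly to zero, and $\mathcal Cw\to0$.

Thus $M$ is asymptotic to the matrix obtained with $\Sigma=0$, $h=0$ and $\mathcal C=0$. That matrix reduces to $M^0$ on using $r$ as a coordinate and eliminating $U$. Surjectivity passes to the limit by (ii). The entire lifts of the translated sections converge on circles avoiding the zeros of the limiting determinant. They then converge inside these circles by the maximum principle. ∎

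*Proof of Lemma IV.4.* Let $u$ be supported in $[t_0,t_1]$, and solve the plant from $w(t_0)=0$. Then $\Phi u=0$ if and only if $w(t_1)=0$. In that case, the transform of the trajectory shows that $E\hat u$ is entire and bounded on strips.

Conversely, if $\hat u$ is a section, then

$$(s-\mathcal A)^{-1}w(t_1)=e^{st_1}\Big((s-\mathcal A)^{-1}\mathcal B\hat u(s)-\int_{t_0}^{t_1}e^{-st}w(t)\,dt\Big)$$

is entire. By Cramer's rule, its scalar components are quotients of functions of exponential type. They are $O(1/|\Re s|)$ for large $|\Re s|$, since $\mathcal A$ generates a group. By (L), $w(t_1)=0$. ∎

**Lemma A.1.** *Consider a holomorphic vector bundle of rank $j\ge2$ over an open subset of $\mathbb C$. Let $\sigma,\pi_1,\dots,\pi_p$ be holomorphic sections of its dual, and suppose that the $\pi_i$ span every fiber. Then $\sigma+\sum c_i\pi_i$ has no zero for almost every $c\in\mathbb R^p$.*

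*Proof.* The pairs $(s,c)\in\mathbb C\times\mathbb C^p$ at which the sum vanishes form a complex manifold of dimension $p+1-j<p$. Its projection is a countable union of complex submanifolds of $\mathbb C^p$ of dimension less than $p$ [25]. Each is locally contained in the zero set of a nonzero holomorphic function, so it meets $\mathbb R^p$ in a null set. ∎

*Proof of Lemma IV.2.* It suffices to lower $m$ when $m>d$. Input directions annihilated by both $BJ$ and $hJ$ can be dropped. If there are none, choose coordinates with $BJe_m=0$.

The map $\xi\mapsto w$ is then injective on $\ker M(s)$. The functionals $\langle\varphi,w\rangle$ with $\varphi$ real therefore span its dual. Apply Lemma A.1 on an increasing sequence of discs, and then Baire's theorem. This gives a real $\varphi\in X$ such that $u_m-\langle\varphi,w\rangle$ is a nonzero functional on $\ker M(s)$ for every $s$.

Close the feedback $u_m=\langle\varphi,w\rangle$. The new characteristic matrix is onto for all $s$. So, for the new plant, no eigenvector of $\mathcal A^*$ lies in $\ker\mathcal B^*$.

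We conclude by compactness and uniqueness, as in [26]. The removed input had a compact input-to-state map. Hence, in times $t\ge T_c$, the new reachable spaces are closed and of finite codimension. They increase with $t$, so they stabilize at an invariant subspace. If its annihilator were nonzero, it would contain an eigenvector of $\mathcal A^*$ in $\ker\mathcal B^*$. The new plant is therefore exactly controllable. ∎

## Appendix B. Proof of Proposition V.1

We use the polynomial form of Rosenbrock's theorem [14], [15]. Let $(k_i)$ and $(n_i)$ be nonincreasing lists of $d$ positive, respectively nonnegative, integers. Suppose that they have the same sum and that the partial sums of $(n_i)$ dominate those of $(k_i)$. Then some real polynomial matrix has column degrees $k_i$ and invariant polynomials $z^{n_i}$.

**Step 1: construction of the frame.** Take $\gamma\in(0,1)$ and $\eta=\gamma/(4d)$. Let $t_i$ be the least multiple of $\eta$ larger than $\kappa_i$. For $i\ge2$, let $l_i$ be the least multiple of $\eta$ with $l_i\ge\ell_i+2\gamma$. Define $l_1$ by $\sum l_i=\sum t_i$.

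As $\gamma\to0$, we have $t\to\kappa$ and $l\to\ell$. By the strict inequalities on $\ell$, we can fix $\gamma$ so that $l$ is nonincreasing and majorizes $t$. Then $l\ge\ell'+2\gamma$ entrywise, and $\sum t_i\le T+d\eta$.

Let $\Pi(z)$ have column degrees $t_i/\eta$ and invariant polynomials $z^{l_i/\eta}$. The matrix $W=\Pi(e^{\eta s})e^{-ts}$ is bounded on right half-planes. Take $G$ from Proposition IV.1.

Let $\mathcal O\subset H^\infty_-$ be the ring of quotients of real exponential polynomials that stay bounded as $s\to-\infty$. Every nonzero element is a unit times $e^{cs}$ with $c\ge0$. So $\mathcal O$ is a valuation ring, and matrices over it have Smith forms.

The matrix $Ge^{ts}$ has entries in $\mathcal O$. By Lemma IV.5, its determinant is a unit times $e^{cs}$ with $c\le\sum t_i-T\le d\eta$. Hence $e^{d\eta s}(Ge^{ts})^{-1}$ has entries in $\mathcal O$. The invariant factors of a product are multiples of those of each factor. Multiplying by $\Pi(e^{\eta s})$ therefore gives

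$$e^{d\eta s}WG^{-1}=Ve^{\nu s}P,\qquad V,P\in GL_d(\mathcal O),\qquad \nu\ge l. \tag{16}$$

This defines the frame $P$.

**Step 2: closed range and finite-dimensional kernel.** Let $\mu=\ell'+\gamma$. Suppose that $\Phi$ lacks one of these two properties on $\mathcal V(P,\mu)$. Then this space contains an orthonormal sequence $u_n$ with $\Phi u_n\to0$. Choose $v_n\in L^2(-T_c,0)^d$ with $\Phi(u_n+v_n)=0$ and $\|v_n\|\le\epsilon_n$, where $0<\epsilon_n\to0$.

Since $\hat u_n\to0$ locally uniformly, there are $R_n\to\infty$ with $\int_{|\omega|>R_n}|\hat u_n(i\omega)|^2d\omega\ge1$. By Plancherel's and Fubini's theorems, we can choose $|\omega_n|>R_n$ such that $c_n=|\hat u_n(i\omega_n)|>0$ and

$$\int_{\mathbb R}\frac{(|\hat u_n|^2+\epsilon_n^{-2}|\hat v_n|^2)(i\omega_n+i\omega)}{1+\omega^2}\,d\omega\le40\,c_n^2.$$

For $f$ supported in a fixed interval $[t',t'']$, one has

$$|\hat f(s)|\lesssim(1+|s|)\max(e^{-t'\Re s},e^{-t''\Re s})\Big(\int\frac{|\hat f(i\omega)|^2}{1+\omega^2}\,d\omega\Big)^{1/2}.$$

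Indeed, for $|\Re s|\ge1$ this is the $H^2$ point estimate for $e^{t's}\hat f/(1+s)$ or $e^{t''s}\hat f/(1-s)$. The maximum principle for $\hat f/(2+s)$ covers the remaining strip.

Apply this estimate to the modulated functions, and set

$$\psi_n=c_n^{-1}(\hat u_n+\hat v_n)(\cdot+i\omega_n).$$

The contribution of $v_n$ tends to zero locally uniformly. Along a subsequence, $\psi_n\to\psi$, where

$$|\psi(0)|=1,\qquad|\psi(s)|\lesssim(1+|s|)\max(1,e^{-\mu_1\Re s}).$$

We may assume that the translates of $e^{-\tau s}$, $\Delta^0$, $G$ and $W$ converge as well. By Lemmas IV.3(iii) and IV.4, $\psi$ is a section of $M^\infty$. Translation preserves the moduli of the coefficients of an exponential polynomial, so $\det G^\infty\not\equiv0$ and $\det W^\infty\not\equiv0$.

For a fixed large $a$, each function $e^{\mu s}P(s+i\omega_n)\psi_n(s)$ is bounded for $\Re s\le-a$. On the line $\Re s=-a$, it is $O(|s|)$ uniformly in $n$. Dividing by $s$ and using the maximum principle extends this uniform bound to the half-plane.

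Moreover, $\det G/\Delta^0=O(e^{-d\eta\Re s})$ there. Together with (16), this shows that

$$g=W^\infty\operatorname{adj}(G^\infty)\,\psi/\Delta^\infty$$

is $O(|s|e^{(\gamma-2d\eta)\Re s})$ for $\Re s\le-a$, where $\gamma-2d\eta>0$. By Cramer's rule and Lemma IV.5, $g$ is entire and of exponential type. It is polynomially bounded for $\Re s\ge a$. By (L), $g=0$, so $\psi=0$, a contradiction.

**Step 3: conclusion.** Suppose that $\Phi u=0$ for some nonzero $u\in\mathcal V(P,\ell'+\gamma/2)$. Its right translates by times in $(0,\gamma/2)$ are linearly independent and lie in $\mathcal V(P,\mu)\cap\ker\Phi$. This contradicts Step 2. So $\Phi$ is injective on the closed subspace $\mathcal V(P,\ell'+\gamma/2)$. By Step 2 it is bounded below there. Take $\varepsilon=\gamma/8$. ∎

## Appendix C. Proof of Proposition V.2

We start with a local result. Its margin is proportional to the size of the perturbation.

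**Lemma C.1.** *For $j\ge2$ and $c,C>0$, there exist $\vartheta,\delta_0>0$ with the following property. Let $g:\{|z|<2\}\to\mathbb C^j$ be holomorphic, with $|g|\le C$ and $\max_{|z|\le1}|g|\ge c$. For every $0<\delta<\delta_0$, there is $b$ with $|b|\le\delta$ such that $|g-b|\ge\vartheta\delta$ for $|z|\le1$.*

*Proof.* By Montel's theorem, it suffices to treat a neighborhood of one such function $g^0$. Choose unitary coordinates and $R\in(1,2)$ so that $g_1^0$ and $g_2^0$ have no zero on $|z|=R$. Let $n$ be their total number of zeros in $|z|<R$.

Take $\delta_0$ small and $g$ near $g^0$, and let $\tilde g=(g_1,g_2)$. Then $|\tilde g|\ge3\delta_0$ on $|z|=R$. By Rouché's theorem, each $g_i$ takes every value of modulus less than $2\delta_0$ as often as $g_i^0$ vanishes. The curve $\tilde g(\{|z|<R\})$ therefore has area at most $4\pi n\delta^2$ in the ball of radius $2\delta$, counted with multiplicity.

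Let $\vartheta\le1/2$. Suppose that every point of the ball of radius $\delta$ in $\mathbb C^2$ is within $\vartheta\delta$ of $\tilde g(\{|z|\le1\})$. A volume count gives at least $(3\vartheta)^{-4}$ disjoint balls of radius $\vartheta\delta$, centered on the curve and contained in the ball of radius $2\delta$.

By Lelong's inequality [25], a holomorphic curve through the center of a ball of radius $\varrho$, with no boundary inside it, has area at least $\pi\varrho^2$ there. Hence $(3\vartheta)^{-4}\vartheta^2\le4n$, which fails for small $\vartheta$. ∎

**Step 1: localized forms.** For $\varphi\in X$, define the form $\sigma_\varphi(s)\xi=\langle\varphi,w\rangle$. By admissibility, $\sigma_\varphi^\flat=\langle\varphi,(s-\mathcal A)^{-1}\mathcal B\rangle$ belongs to $H^2_+$ and $H^2_-$, with norms $O(\|\varphi\|)$.

Let $\mu=\ell'+4\varepsilon$ and $\Psi=\Phi P^{-1}(\partial)$ on $Z_\mu$. On a left half-plane, $(s-\mathcal A)^{-1}=-\int_0^\infty e^{st}e^{-t\mathcal A}dt$. Therefore, if we write $\sigma_\varphi^\flat P^{-1}=\int_0^\infty e^{sx}p(x)\,dx$, then

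$$\langle\varphi,\Psi f\rangle=\sum_k\int_0^{\mu_k}p_kf_k\,dx.$$

By Proposition V.1, the adjoint of $\Psi$ has a bounded right inverse. So for each row $f\in H^2_-$, there is $\varphi$ with

$$(\sigma_\varphi^\flat-f)P^{-1}e^{-\mu s}\in H^2_-. \tag{17}$$

On a fixed half-plane far enough to the left, both $\|\varphi\|$ and the norm of (17) are bounded by a constant times the norm of $f$.

Let $\theta$ be the transform of a real smooth function supported in $(-\varepsilon,\varepsilon)$, with integral $1$ and value $1/(2\pi)$ at $0$. By Poisson summation and integration by parts,

$$\theta(0)=1,\qquad\sum_{k\in\mathbb Z}\theta(s-ik)=1,\qquad|\theta(s)|\lesssim\frac{e^{\varepsilon|\Re s|}}{(1+|s|)^3}.$$

Let $g\in H^\infty_-$ be a row, and let $s_0$ lie in a fixed strip. Solve (17) for $f=e^{2\varepsilon s}g/(s-s_0)$, and set

$$\pi[g,s_0](s)=\theta(s-s_0)(s-s_0)e^{-2\varepsilon s}\sigma_\varphi(s).$$

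This form vanishes at $s_0$. With $\varpi=(1+|\Im(s-s_0)|)^{-2}$, it satisfies, uniformly in $s_0$,

$$\begin{aligned}
|\pi|&\lesssim\varpi&&\text{on strips},\\
|\pi^\flat|&\lesssim\varpi\,e^{-\varepsilon\Re s}&&\text{on a right half-plane},\\
|(\pi^\flat-\theta(s-s_0)g)P^{-1}e^{-\ell's}|&\lesssim\varpi\,e^{\varepsilon\Re s}&&\text{on a left half-plane}.
\end{aligned}\tag{18}$$

**Step 2: initial forms and peaks.** For $j\ge2$, let $u_j$ denote the coordinate form, and set

$$\sigma_j^0=u_j+\sum_{k\in\mathbb Z}\pi[e^{\ell_js}P_j-e_j^*,\,ik].$$

Average it with its conjugate $\overline{\sigma_j^0(\bar s)}$ to make it real. By (18) and $\ell_j'=\ell_j$, it satisfies (11) with $1/(4d)$ in place of $1/(2d)$ once $a$ is large. Fix such an $a$, and define

$$\|\sigma\|=\sup_{|\Re s|\le4a}|\sigma|+\sup_{\Re s\ge a}|\sigma^\flat|+\sup_{\Re s\le-a}|\sigma^\flat P^{-1}e^{-\ell's}|.$$

Any form within distance $1/(4d)$ of $\sigma_j^0$ satisfies (11).

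For $s_0\in S$ and a constant row $p$, define the *peak*

$$\pi_{s_0,p}=e^{-\varepsilon(s-s_0)}\big(\theta(s-s_0)p-\pi[pE,s_0]\big).$$

It is linear in $p$ and equals $p$ at $s_0$. Each of the three quantities in its norm is pointwise $O(\varpi|p|)$.

**Step 3: local coordinates.** We choose $\sigma_d,\dots,\sigma_2$ in this order. Suppose that $M^{(j)}=\operatorname{col}(M,\sigma_{j+1},\dots,\sigma_d)$ is uniformly onto on $S$. For $j=d$, this is Lemma IV.3(ii). Its kernel has dimension $j\ge2$. We need a real form $\sigma_j$ near $\sigma_j^0$ whose restriction to $\ker M^{(j)}(s)$ has norm bounded below on $S$.

For $s_0\in S$, let the columns of $Q_0$ be an orthonormal basis of $\ker M^{(j)}(s_0)$. Let $R_0$ be a uniformly bounded right inverse of $M^{(j)}(s_0)$. The matrix

$$\big(\mathrm{Id}-R_0(M^{(j)}R_0)^{-1}M^{(j)}\big)Q_0$$

extends $Q_0$ to a holomorphic basis of the kernel near $s_0$. Let $\pi_{s_0}$ be the stack of the $j$ peaks whose values at $s_0$ are the rows of $Q_0^*$. By Cauchy's estimates, there is a radius $\rho\le1$, independent of $s_0$, with the following property. On $|s-s_0|<2\rho$, the basis can be normalized to a uniformly bounded basis $Q$ with $\pi_{s_0}Q=\mathrm{Id}_j$.

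Let $\|\sigma-\sigma_j^0\|\le1/(4d)$. Consider the minor of $\operatorname{col}(M^{(j)},\sigma)$ on the columns $(w(0),U,u_j,\dots,u_d)$. It is uniformly bounded for $|\Re s|\le4a$. By (9) and (11), it is bounded below for $a\le\Re s\le4a$.

Apply Montel's theorem and the identity theorem to its vertical translates. They show that its maximum on $|s-s_0|\le\rho$ is bounded below, uniformly in $s_0$ and $\sigma$. This minor is $O(|\sigma Q|)$. Hence Lemma C.1 applies to $\sigma Q$, with constants $\vartheta,\delta_0$ independent of $s_0$ and $\sigma$.

**Step 4: high frequencies.** Let $R$ be large. Cover $S\cap\{\Im s\ge R\}$ by discs of radius $\rho$ centered on a grid in that set. Split the centers into finitely many classes, so that imaginary parts within a class differ by at least $R$.

Start from $\sigma=\sigma_j^0$ and treat the classes one at a time. For each center $s_0$ of the current class, Lemma C.1 gives a row $b_{s_0}$ with $|b_{s_0}|\le\delta$ and $|\sigma Q-b_{s_0}|\ge\vartheta\delta$ on its disc. Replace $\sigma$ by

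$$\sigma(s)-\sum_{s_0}\Big(b_{s_0}\pi_{s_0}(s)+\overline{b_{s_0}\pi_{s_0}(\bar s)}\Big).$$

This is a real perturbation of norm $O(\delta)$. On the disc around $s_0$, the terms other than $b_{s_0}\pi_{s_0}$ change $\sigma Q$ by $O(\delta/R^2)$.

The implied constant does not depend on $\delta$ or on the class. We can thus fix $R$ beforehand so that this error is at most $\vartheta\delta/2$. The new form satisfies $|\sigma Q|\ge\vartheta\delta/2$ on all discs of the class.

For each successive class, take $\delta$ small enough to preserve positive margins on the earlier ones and to keep $\|\sigma-\sigma_j^0\|<1/(4d)$. After finitely many steps, the required lower bound holds for $\Im s\ge R$. By symmetry, it also holds for $\Im s\le-R$.

**Step 5: bounded frequencies.** Each peak is a complex linear combination of two real forms of finite norm. Hence finitely many such real forms span the dual of $\ker M^{(j)}$ near the compact set $S\cap\{|\Im s|\le R\}$. By Lemma A.1, an arbitrarily small real perturbation removes all zeros on this set. It preserves the bounds of Step 4, which completes the induction. ∎

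## Appendix D. Proof of Theorem III.1(a)

Let $\ell$ be attainable, with $p$ nonzero entries. Use the plant with $\mathcal C=0$ and $J=\mathrm{Id}$, and write the feedback as $u=\mathcal Qw$.

**Step 1: the total length is at most $T$.** Let $R=(s-\mathcal A)^{-1}$ and $H=R\mathcal B$. For $|\Re s|\ge a$, both are $O(|s|)$ as maps into $H^1$. Append the rows $u-\mathcal Qw$ to $M$. The resulting determinant is $\det M_1\det(\mathrm{Id}-\mathcal QH)$.

This function is real, entire and of exponential type. It has no zeros, because $A_{\mathcal P}$ has no eigenvalues. Hence

$$\Delta\det(\mathrm{Id}-\mathcal QH)=ce^{\beta s},\qquad c\ne0,\quad\beta\in\mathbb R.$$

The polynomial bound as $s\to+\infty$ forces $\beta\le0$. By (9), $|\det(\mathrm{Id}-\mathcal QH)|\gtrsim e^{Ts}$ as $s\to-\infty$. Moreover,

$$(s-A_{\mathcal P})^{-1}=R+H(\mathrm{Id}-\mathcal QH)^{-1}\mathcal QR.$$

By Schur's formula, every determinant $\det\langle\varphi_i,(s-A_{\mathcal P})^{-1}x_j\rangle$ is a polynomially bounded function divided by $\det(\mathrm{Id}-\mathcal QH)$.

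Choose $\varphi_i$ and $x_i$, for $i\le p$, to correspond to the constant function $1$ on the $i$th line of (2). The determinant then equals

$$\prod_{i\le p}\int_0^{\ell_i}(\ell_i-t)e^{-st}dt\sim s^{-2p}e^{-s\sum\ell_i}\qquad(s\to-\infty).$$

Therefore $\sum_i\ell_i\le T$.

**Step 2: the partial sums.** Sarason's theorem [27] states that a bounded operator on $L^2(0,\ell_i)$ commuting with the left shifts equals $C(\partial)$ for some $C\in H^\infty(\Re s<0)$. The closed-loop control from the state $\mathcal T^{-1}f$ is thus $\sum_iC_i(\partial)f_i$, for suitable columns $C_i$. Consequently, for $\Re s\le-1$,

$$\hat u(s)=g_0(s)+\sum_{i\le p}e^{-\ell_is}C_i(s)g_i(s), \tag{19}$$

where the vector $g_0$ and the scalars $g_i$ are $O(\|f\|)$.

Choose $\omega_n\to\infty$ with $e^{-i\tau\omega_n}\to\mathrm{Id}$, and put $s_n=a+i\omega_n$. The states $x_n^j=H(s_n)e_j$ are bounded in $X$. Let $(w_n^j,u_n^j)$ be the closed-loop trajectories starting from them. The entire pair

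$$\big(x_n^j-(s-s_n)\hat w_n^j(s),\ \ e_j-(s-s_n)\hat u_n^j(s)\big)$$

solves $(s-\mathcal A)w=\mathcal Bu$. Its second component is therefore a section of $M$. Let $Y_n$ be the matrix of these $m$ sections.

A subsequence of $Y_n(\cdot+i\omega_n)$ converges locally uniformly to a matrix $Y$. It satisfies $Y(a)=\mathrm{Id}$, and its columns are sections of $M^0$. By (19) and the Cauchy–Binet formula, every $k\times k$ minor of $Y$ is bounded by a constant times

$$(1+|s|)^k\max\big(1,e^{-(\ell_1+\dots+\ell_k)\Re s}\big).$$

Fix $k\le d$ and take $G$ from Proposition IV.1. Since $\det Y\not\equiv0$, some $k$ columns of $Y$ complete the last $m-k$ columns of $G$ to a matrix $Z$ with $\det Z\not\equiv0$. Laplace expansion and Lemma IV.5 give

$$\ell_1+\dots+\ell_k+t_{k+1}+\dots+t_d\ge T.$$

Letting $t_i\downarrow\kappa_i$ yields $\sum_{i\le k}\ell_i\ge\sum_{i\le k}\kappa_i$. For $k=d$, Step 1 then gives $\sum_{i\le d}\ell_i=T$ and $p\le d$. ∎
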